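# Scan Order, Recurrence and the Limits of Gibbs Averages with Improper Posteriors

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62F15; secondary 60J10, 60J22.

*Key words and phrases.* Functional compatibility, improper priors, null recurrence, random walks on trees, systematic scan.

## Abstract

When the posterior is proper, the limit of a Gibbs average does not depend on the order of the updates. We ask whether this remains true for an improper posterior whose Gibbs chain is recurrent. For averages of bounded functions, evaluated at the returns to a compact set, we show that almost sure limits, when they exist, are unchanged by rotating or reversing the scan. For permutations of $m\ge3$ coordinates there is no other constraint. Assign any distribution on $\mathbb N^{m-2}$ to each of the $(m-1)!/2$ resulting classes of permutations. We construct a single strictly positive improper posterior on $\mathbb N^m$ for which every permutation gives a null recurrent chain, and the empirical distribution of the first $m-2$ coordinates converges along returns to the assigned distribution.

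Ordinary almost sure limits of recurrent chains can also be prescribed independently. This is done for two permutations when $m\ge64$, for at least $m!/126^m$ permutations in general, and for two scans of three coordinates when a scan may repeat coordinates. It is impossible for permutations when $m\le3$. The range $4\le m\le63$ is left open.

## 1. Introduction

Consider a positive function $g(x_1,\ldots,x_m)$ which is integrable in each variable separately but has infinite total integral. Normalizing $g$ in one variable at a time gives conditional densities which Hobert and Casella (1995) call *functionally compatible*. The Gibbs chain built from them has the invariant measure $\pi$ with density $g$, an improper posterior. Hobert and Casella show that this chain is null. Their Theorem 5 says that the averages of a bounded nonnegative function which is small off compact sets have lower limit zero. They close by asking about the averages which that theorem misses, such as the frequency of an event involving one coordinate.

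Such averages may converge, and the limits can be useful (Gelfand and Sahu 1999, Liu and Wu 1999, Meng and van Dyk 1999, Hobert 2001). One would like a theorem which identifies the limit in terms of $g$. The following example shows that some stability assumption is needed.

**Example 1.** Take $m=3$ and
$$g(\mathbf x)=\exp\Big\{-\tfrac12\sum_i x_i^2+\tfrac12\sum_{i<j}x_ix_j+\sum_i x_i\Big\}.$$
The conditional of $x_i$ is normal with variance one and mean $1+\frac12\sum_{j\ne i}x_j$. Put $\alpha=x_1-x_3$ and $\beta=x_2-x_3$. A sweep in the order $(1,2,3)$ sends $(\alpha,\beta)$ to $(\beta/8-5/4,\,-\beta/8-3/4)$ plus centered Gaussian noise. This is a stable autoregression in which $\alpha$ has stationary mean $-4/3$. The frequency of $\{x_1<x_3\}$ therefore converges to a number above $1/2$. By symmetry, its limit under the order $(3,2,1)$ is below $1/2$. Both chains drift to infinity at linear speed.

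The natural assumption to add is recurrence. For a Harris recurrent chain, the ratio of the averages of two positive $\pi$-integrable functions converges to the ratio of their integrals (Meyn and Tweedie 1993, Theorem 17.3.2), whichever scan is used. Athreya and Roy (2014) build Monte Carlo methods for improper targets on recurrence. The expected time spent in any set during a regeneration cycle is proportional to its $\pi$-measure, so one might expect $g$ to determine every limit which exists.

We show that it does not. Section 2 proves that recurrence forces a scan to agree with its rotations and its reversal (Theorem 1). This covers all permutations of two or three coordinates, so Example 1 has no recurrent counterpart. Theorem 2, proved in Sections 3 and 4, constructs recurrent examples on $\mathbb N^m$ in which sufficiently different scans have arbitrary, unrelated limits. For permutations and averages evaluated at return times, the two theorems match exactly (Corollary 1). For ordinary averages, our examples need either 64 coordinates or a scan with repetitions (Corollary 2). Thus no general extension of Hobert and Casella's Theorem 5 can express the limit through $g$ alone, even if recurrence and almost sure convergence are both assumed.

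Averages of bounded non-integrable functions have been studied in infinite ergodic theory by Lenci and Munday (2018), and for random walks on $\mathbb Z^d$ by Dolgopyat, Lenci and Nándori (2021). The question there is whether a given process obeys a law of large numbers. Here several recurrent processes with the same invariant measure obey strong laws, and the limits disagree. For proper targets, the scan can affect the speed of convergence (He, De Sa, Mitliagkas and Ré 2016), but not the existence of a spectral gap (Chlebicka, Łatuszyński and Miasojedow 2023) or the limit.

The construction makes the Gibbs chain imitate a random walk on a tree whose conductances depend on the scan. The leaves carry traps of rapidly increasing depth, and the deepest trap yet found controls the average. Three ideas are borrowed:

- Bounded changes of conductances can move harmonic measure drastically (Lyons 1987, Benjamini 1991).
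- Delays can be attached where the two harmonic measures differ (Ding and Peres 2013).
- States of very different weights make a Gibbs chain sensitive to its scan (He *et al.* 2016).

Recurrence adds a difficulty, since every scan must eventually fall into every trap. We therefore have to control the deepest trap visited and, for ordinary limits, every trap which sets a new record. Lemma 1 provides this control.

## 2. Limits and Scans

### 2.1. The Problem

Let $A=A_1\times\cdots\times A_m$, $m\geq2$, where each $A_i$ is a Borel subset of a Euclidean space with Lebesgue or counting measure. Let $g>0$ generate functionally compatible conditionals on $A$. Write $P_i$ for the kernel which redraws $x_i$ from its conditional. Each $P_i$ is reversible with respect to $\pi$.

A *scan* is a finite sequence $\sigma=(i_1,\ldots,i_{|\sigma|})$ which contains each of $1,\ldots,m$ and in which cyclically consecutive entries differ. Permutations are the main example. A sweep applies $P_{i_1},\ldots,P_{i_{|\sigma|}}$ in turn, and $\Phi_n$ is the state after $n$ sweeps. For bounded measurable $t$, put $\bar t_n=n^{-1}\sum_{j=1}^n t(\Phi_j)$.

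**Definition 1.** The constant $\lambda$ is the *return limit* of $t$ under $\sigma$ if the following holds for every starting point and every compact $C\subset A$ with $0<\pi(C)<\infty$. Almost surely, $\Phi_n\in C$ for infinitely many $n$, and $\bar t_n\to\lambda$ along these $n$.

This corresponds to stopping at the end of a tour, as in regenerative simulation. If the chain is Harris recurrent and $\bar t_n\to\lambda$ almost surely from every starting point, then $\lambda$ is also the return limit.

### 2.2. Rotation and Reversal

**Theorem 1.** *Suppose that $\tau$ is a cyclic rotation of $\sigma$ or of its reversal $\sigma^*$. If a bounded measurable function has return limits under both $\sigma$ and $\tau$, then they are equal.*

**Proof.** Call the function $t$ and the limits $\lambda$ and $\lambda'$. Write $s=|\sigma|$ and fix a compact $C$ with $0<\pi(C)<\infty$. Let $X_0,X_1,\ldots$ be the states produced by the individual updates of $\sigma$, and put
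$$\bar t_{n,a}=\frac1n\sum_{j=0}^{n-1}t(X_{js+a}),\qquad 0\le a\le s.$$
Let $\mathbf P_\pi$ be the $\sigma$-finite path measure with $X_0\sim\pi$. By reversibility of the $P_i$, reversing $(X_0,\ldots,X_{ns})$ turns $\mathbf P_\pi$ into the corresponding measure for $\sigma^*$.

Call $n$ a *rest time* if $X_{(n-1)s},\ldots,X_{ns}$ all lie in $C$. For bounded $\varphi\ge0$, the set $B=\{P_i\varphi=0\}$ does not depend on $x_i$, so $\int_B\varphi\,d\pi=\int_BP_i\varphi\,d\pi=0$. Thus $P_i\varphi>0$ almost everywhere on $\{\varphi>0\}$. Applying this $s$ times shows that, from almost every point of $C$, time 1 is a rest time with positive probability. This probability is bounded below on some compact subset of positive measure, which $\Phi$ visits infinitely often. Hence there are almost surely infinitely many rest times $T_1<T_2<\cdots$. Let $Q$ be $\mathbf P_\pi$ conditioned on $T_1=1$, and define $Q^*$ in the same way for $\sigma^*$.

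We claim that, almost surely under $Q$ and under $Q^*$,
$$\bar t_{n,a}-\bar t_{n,a-1}\to0\quad\text{along rest times},\qquad 1\le a\le s. \tag{2.1}$$
We use forward and backward martingales, in the manner of Lyons and Zheng (1988). Put $u=t-P_{i_a}t$. Since $P_{i_a}t$ does not depend on $x_{i_a}$,
$$t(X_{js+a})-t(X_{js+a-1})=u(X_{js+a})-u(X_{js+a-1}).$$
The terms $u(X_{js+a})$ are bounded martingale differences, so their averages tend to zero. The terms $u(X_{js+a-1})$ are martingale differences for the reversed path. Azuma's inequality gives
$$\mathbf P_\pi\Big(X_{ns}\in C,\ \Big|\sum_{j<n}u(X_{js+a-1})\Big|>\epsilon n\Big)\le2\pi(C)e^{-c\epsilon^2n},$$
where $c>0$ depends only on $\sup|t|$. The Borel–Cantelli lemma yields (2.1) under $Q$, and the same argument applies to $Q^*$.

If $\tau$ is a rotation of $\sigma$, then $(X_{js+a})_{j\ge0}$ is a $\tau$-chain for some $a$. Along rest times, $\bar t_{n,a}\to\lambda'$ and $\bar t_{n,s}\to\lambda$, so (2.1) gives $\lambda=\lambda'$.

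Suppose instead that $\tau$ is a rotation of $\sigma^*$. The event $\{T_1=1,\ T_k=n\}$ is preserved by reversing $(X_0,\ldots,X_{ns})$. Summing over $n$ shows that $T_k$ is finite under $Q^*$, and that $\bar t_{T_k,s}$ under $Q$ has the same law as $\bar t_{T_k,0}$ under $Q^*$. The former tends to $\lambda$. By (2.1), the latter tends to $\lambda'$. □

### 2.3. Scans Which Are Far Apart

For a nonempty proper subset $S$ of $\{1,\ldots,m\}$, define
$$\kappa_\sigma(S)=\#\{l:\ i_l\in S,\ i_{l+1}\notin S\},$$
with $l$ read cyclically. This is the number of blocks which $S$ forms when $\sigma$ is written around a circle. It is unchanged when $S$ is replaced by its complement.

**Definition 2.** The scans $\sigma$ and $\tau$ are *$K$-apart* if there are sets $S$ and $S'$ with
$$(\kappa_\sigma(S),\kappa_\tau(S))=(1,K),\qquad(\kappa_\sigma(S'),\kappa_\tau(S'))=(K,1).$$

Write $\mathbb N=\{0,1,\ldots\}$ and $\theta=(x_1,\ldots,x_{m-2})$. A *line* in $\mathbb N^m$ is a set obtained by fixing all coordinates but one.

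**Theorem 2.** *Let $m\ge3$, let $\mathcal S$ be a nonempty finite set of scans, and let $q_\sigma$, $\sigma\in\mathcal S$, be probability distributions on $\mathbb N^{m-2}$.*

*(a) Suppose that $\sigma$ and $\tau$ are 2-apart whenever $q_\sigma\ne q_\tau$. Then there is a function $g:\mathbb N^m\to(0,\infty)$, summable on every line but with $\sum g=\infty$, such that for every $\sigma\in\mathcal S$ the Gibbs chain is null recurrent and every bounded function $t(\theta)$ has return limit $\int t\,dq_\sigma$.*

*(b) Suppose that $\sigma$ and $\tau$ are 32-apart whenever $q_\sigma\ne q_\tau$. Then there is such a $g$ for which, in addition, $\bar t_n\to\int t\,dq_\sigma$ almost surely from every starting point.*

The two parts are proved together. From now on, $s$ is the greatest length of a scan in $\mathcal S$, and
$$(K,\gamma)=(2,1)\ \text{ in case (a)},\qquad(K,\gamma)=(32,\tfrac12)\ \text{ in case (b)}.$$

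## 3. A Random Walk on a Tree

### 3.1. Two Scans

A *network* is a finite rooted tree, with at least one edge, whose leaves are ranked. The root does not count as a leaf. Each edge $e$ has a weight $w_e>0$ and a *type* $S_e$, which is a nonempty proper subset of $\{1,\ldots,m\}$. Under the scan $\sigma$, the edge has conductance $w_e\kappa_\sigma(S_e)$. The random walk leaves a vertex along an edge chosen with probability proportional to conductance.

To define a *run with stem $\delta$*, add an extra edge of conductance $\delta$ at the root. Start the walk at the root and stop it when it crosses this edge. A leaf visited by a path is called *decisive* for that path if

- in case (a), the path visits no higher leaf;
- in case (b), the path visits no higher leaf before its first visit to this one.

The *excursion measure* is the law of the walk without a stem, from the root until its first return, multiplied by the total conductance at the root. Number the leaves $1,2,\ldots$ from the highest down. Let $c_\sigma(j)$ be the measure of the excursions which visit $\{1,\ldots,j\}$, with $c_\sigma(0)=0$. This is the effective conductance from the root to those leaves. Write $c_\sigma$ for its final value, and let $r_\sigma(j)$ be the measure of the excursions for which $j$ is decisive.

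A run consists of independent excursions followed by a crossing of the stem. If a set of excursions has measure $p$, then the run contains on average $p/\delta$ of them, and it contains at least one with probability $p/(p+\delta)$.

**Lemma 1.** *If $\sigma$ and $\tau$ are $K$-apart, then there are networks with $c_\sigma=c_\tau=1$ for which*
$$H=\sum_j\sqrt{r_\sigma(j)\,r_\tau(j)}$$
*is arbitrarily small.*

**Proof.** We use three operations. Multiplying all weights by a constant multiplies $c$ and $r$ by that constant. Joining networks at their roots, and ranking the leaves network by network, preserves each $r(j)$ and adds the totals $c$.

The third operation connects the root to a new root by an edge of resistance $R$. A new excursion is a step to the old root followed by a run with stem $1/R$. Therefore
$$c'(j)=\frac{c(j)}{1+Rc(j)}.$$
In case (a) we have $r(j)=c(j)-c(j-1)$, and so
$$r'(j)=\frac{r(j)}{(1+Rc(j))(1+Rc(j-1))}.$$
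In case (b), the leaf $j$ is decisive for the run exactly when it is decisive for the first excursion which visits $\{1,\ldots,j\}$. Hence $r'(j)=r(j)/(1+Rc(j))$. In both cases
$$r'(j)\le r(j)\,(1+Rc(j-1))^{-2\gamma}. \tag{3.1}$$

Let $S$ and $S'$ be as in Definition 2. Two edges at the root, of types $S$ and $S'$ and weight $1/(K+1)$, form a network with $c_\sigma=c_\tau=1$. It suffices to show that any network with $c_\sigma=c_\tau=1$ can be replaced by another in which $H$ is smaller by a fixed factor.

Join $N$ copies of the given network, each scaled by $1/N$. A leaf $j$ in the $(l+1)$st highest copy has $c(j-1)\ge l/N$ under both scans. Add a new root by an edge of type $S$ and weight $2/K$. Its resistance is $K/2$ under $\sigma$ and $1/2$ under $\tau$. Build a second network in the same way with $S'$, which interchanges the resistances, and join the two. Under either scan the total conductance is
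$$Z=\frac23+\frac2{K+2}.$$
Finally, scale by $1/Z$. By (3.1), $H$ has been multiplied by at most
$$\frac2{ZN}\sum_{l=0}^{N-1}\Big[\Big(1+\frac l{2N}\Big)\Big(1+\frac{Kl}{2N}\Big)\Big]^{-\gamma}.$$
As $N\to\infty$, this tends to $I/Z$, where
$$I=2\int_0^1\big[(1+x/2)(1+Kx/2)\big]^{-\gamma}\,dx.$$
In case (a),
$$I<\int_0^1\big\{(1+x/2)^{-2}+(1+x)^{-2}\big\}\,dx=\frac23+\frac12=Z.$$
In case (b),
$$I=\sqrt2\,\ln\frac{\sqrt{17}+\sqrt{48}}{1+\sqrt{32}}<0.72<\frac{37}{51}=Z.$$
Fix a large $N$ and iterate. □

### 3.2. Many Scans

We now color each leaf with one of the distributions $q_\sigma$. A run under $\sigma$ is *successful* if it visits a leaf and all its decisive leaves have color $q_\sigma$.

**Lemma 2.** *Assume the hypothesis of the relevant part of Theorem 2. Given $\epsilon>0$ and positive numbers $\delta_\sigma$, there is a colored network on which, for every $\sigma\in\mathcal S$, the run with stem $\delta_\sigma$ is successful with probability at least $1-\epsilon$.*

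**Proof.** We use induction on the size of $\mathcal S$. If all the $q_\sigma$ are equal, one edge of large weight suffices. Otherwise choose $\sigma,\tau$ with $q_\sigma\ne q_\tau$, take a network from Lemma 1, and multiply its weights by $\Lambda$. Give the leaf $j$ the *list* $\mathcal S\setminus\{\tau\}$ if $r_\sigma(j)\ge r_\tau(j)$, and the list $\mathcal S\setminus\{\sigma\}$ otherwise.

Let $\omega\in\mathcal S$. Since $1\le\kappa\le s$ and effective conductance is monotone in the edge conductances, $c_\omega\ge\Lambda/s$. The run under $\omega$ therefore misses the leaves with probability at most $s\delta_\omega/\Lambda$.

A leaf which is decisive for a run is decisive for one of its excursions. So the probability that some decisive leaf has a list omitting $\omega$ is at most $\Lambda H/\delta_\omega$, with $H$ computed before scaling. This probability is zero unless $\omega$ is $\sigma$ or $\tau$. Choose $\Lambda$ large, and then $H$ small, so that the two bounds sum to at most $\epsilon/2$ for every $\omega$.

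At each leaf, attach the network which the induction hypothesis provides for its list. Use the conductances of the edge above that leaf as stems, and use an error $\epsilon'$. Rank the new leaves first by the old leaf above them, and then by their rank in the attached network.

Observed on the old tree, the walk is unchanged. Each arrival at an old leaf from its parent starts a run on the attached network, which we call a subrun. The expected number of subruns is finite and does not depend on $\epsilon'$. For small $\epsilon'$, with probability at least $1-\epsilon$, an old leaf is visited and all subruns at decisive old leaves are successful.

On this event the whole run is successful. In case (a), the highest new leaf visited is the highest leaf of a subrun at the highest old leaf visited. In case (b), the first visit to a nondecisive old leaf is preceded by a visit to a higher decisive one, whose subrun reaches a new leaf. Hence every decisive new leaf lies below a decisive old leaf, and it is decisive for the subrun which first visits it. □

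## 4. An Improper Posterior

### 4.1. Construction

Choose positive numbers $d_k$ and increasing integers $n_k$, in the order $d_1,n_1,d_2,n_2,\ldots$, so that
$$\sum_j2^md_j\le\tfrac12,\qquad 3^{-s}d_kn_k\ge k,\qquad sn_k\sum_{j>k}2^md_j\le2^{-k}. \tag{4.1}$$
Put $\epsilon_k=2^{-k}/(sn_{k+1})$. Let $\mathcal T_k$ be a network from Lemma 2 with stems $\delta_\sigma=|\sigma|d_k$ and error $\epsilon_k/2$.

Name the vertices and edges of $\mathcal T_k$ by the distinct integers $z_{k-1}+1,\ldots,z_k$, where $z_0=0$. Let $\rho_k$ be the name of the root. Put $B_k=\{0,\ldots,z_k\}^m$, and say that the points of $B_k\setminus B_{k-1}$ have *level* $k$. For each edge $e$, let one end *own* the indices in $S_e$ and the other end own the remaining indices.

Set $g(\mathbf 0)=1$. The points of level $k$ are of four kinds.

1. The *door* consists of the nonconstant points of $\{0,\rho_k\}^m$. Each has weight $d_k$.

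2. The *switch* of an edge $e$ is the point $(e,\ldots,e)$. It has weight $w_e$.

3. The *well* $W_v$ of a vertex $v$ contains, for each edge $e$ at $v$, the points of $\{e,v\}^m$ which have either at least two entries $v$, or a single entry $v$ at an index owned by $v$. If $v$ is not a leaf, these points make up the well and each has weight $L_k\ge1$. If $v$ is a leaf, the well also contains
$$\big(\{0,\ldots,z_{k-1}\}\cup\{v\}\big)^{m-2}\times\{v\}\times\{v\} \tag{4.2}$$
and is called a *trap*. On a trap, $g=M_v\nu_v$, where $\nu_v$ is a strictly positive probability distribution on $W_v$. We always require $M_v\nu_v\ge L_k$.

4. The remaining points form the *background*. They receive positive weights such that, for every $k$, the background of level at least $k$ has total weight at most $\min(d_k,\epsilon_k)$.

There are finitely many colors and $z_k\to\infty$. Using (4.2), we can therefore choose the $\nu_v$ so that the $\theta$-marginal of $\nu_v$ is within $\eta_k$ of the color of $v$ in $\ell^1$ norm, where the $\eta_k$ are positive and decrease to zero. The constants $L_k$ and $M_v$ are chosen below.

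Each well is connected by single-coordinate changes, since entries may be replaced by $v$ one at a time. The following facts describe how the pieces meet.

- The line in direction $i$ through the switch of $e$ contains just one other nonbackground point. That point lies in the well of the end which owns $i$.
- No line meets two wells.
- The only lines which meet both a door and a well are the $m$ lines through each $(\rho_k,\ldots,\rho_k)$. Each contains one door point.

To check these, recall that distinct points on a line agree in $m-1\ge2$ places. A point of (4.2) differs in both of its last two entries from every nonbackground point outside $W_v$. All other nonbackground points use at most two symbols, and the assertions follow by comparing symbols. In particular, points in the wells at the two ends of $e$ could share a line only if both ends owned the same index.

Switches and well points of level $k$ have two entries exceeding $z_{k-1}$. So the part of a line through $B_k$ which lies outside $B_k$ consists of door and background points. All such points together have weight at most one. Thus $g$ is summable on lines. The wells give $\sum g=\infty$.

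A *visit to level $k$* starts when the chain enters $W_{\rho_k}$ from the door and ends when it next reaches that door. Its *itinerary* lists the wells it passes through, with consecutive repetitions deleted. The next lemma is proved in the Appendix.

**Lemma 3.** *Replace the background weights by zero, and let $L_k\to\infty$. Under $\sigma$, the law of the itinerary of a visit to level $k$ converges in total variation to that of a run on $\mathcal T_k$ with stem $|\sigma|d_k$. The convergence is uniform over the starting point, the starting position in the scan, and all trap weights which are at least $L_k$.*

Fix $L_k$ so that, under every $\sigma\in\mathcal S$, the itinerary is unsuccessful with probability at most $\epsilon_k$. Restoring the background can only lower the probability of a path which avoids it. So for the actual chain, given the past, a visit both avoids the background and is unsuccessful with probability at most $\epsilon_k$.

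### 4.2. The Depths of the Traps

A *sojourn* is a maximal stretch of individual updates spent in one trap. Put
$$N_k=\Big\lceil\epsilon_k^{-1}\Big(1+\sum_{e\in\mathcal T_k}w_e\Big)\Big\rceil.$$
Consider a sojourn in a trap of level $k$ and color $q$. Let $\theta^{(1)},\theta^{(2)},\ldots$ be the values of $\theta$ at the ends of sweeps during this sojourn. Call the sojourn *regular* if every initial segment satisfies
$$\Big\|\sum_{j=1}^n\big(\delta_{\theta^{(j)}}-q\big)\Big\|_1\le b_k+2\eta_kn, \tag{4.3}$$
where $\delta_\theta$ denotes a point mass.

An update conditioned to stay in $W_v$ is a Gibbs update for $\nu_v$. A sojourn can therefore be coupled with an initial segment of the Gibbs chain for $\nu_v$, which is finite and irreducible. By the strong law for that chain, we can choose $b_k$ so that a sojourn is irregular with probability at most $2^{-k}/N_k$. One choice works for all traps of level $k$, all entry points and scan positions, and all $\sigma\in\mathcal S$. It does not depend on the $M_v$.

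Order all traps by level, and by rank within a level. We choose the $M_v$ from the lowest trap upward. For a trap $v$ of level $k$, let $U_v$ be the set of points of $B_{k+1}$ which lie in no trap or in a trap lower than $v$. The weight $\pi(U_v)$ has already been fixed. Let $J_k$ be the number of leaves of $\mathcal T_k$, and put
$$h_v=\frac{J_k\,\pi(U_v)}{\epsilon_k},\qquad \ell_v=k\Big(h_v+\sum_{j\le k+1}N_jb_j\Big). \tag{4.4}$$
Call a sojourn in $W_v$ *long* if it contains the ends of at least $\ell_v$ sweeps. The probability of leaving $W_v$ in one update tends uniformly to zero as $M_v\to\infty$. Choose $M_v$ so large that a sojourn fails to be long with probability at most $2^{-k}/N_k$. This completes the definition of $g$.

### 4.3. Recurrence and the Limit

**Proof of Theorem 2.** Fix $\sigma\in\mathcal S$. The pair consisting of the current point and the position in the scan is an irreducible Markov chain with invariant measure $(\mathbf x,l)\mapsto g(\mathbf x)$. A *tour* is its path from $(\mathbf 0,1)$ until the next return there.

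For an irreducible chain, an invariant measure with mass one at a state dominates the expected occupation measure of a tour from that state (Norris 1997, Theorem 1.7.6). Thus, for every set $B$,
$$E(\text{number of updates made from }B\text{ during a tour})\le s\,\pi(B). \tag{4.5}$$
To leave $B_k$, a tour must reach a door or background point of higher level. By (4.1) and (4.5), this has probability at most $2^{1-k}/n_k$. A tour which stays in a finite set ends almost surely. Hence the chain is recurrent, and it is null because $\sum g=\infty$.

From any starting point the chain reaches $(\mathbf 0,1)$, so we may start it there. Consider the following events.

1. The first $n_k$ tours stay in $B_k$ and contain a visit to level $k$.
2. The first $n_{k+1}$ tours avoid the background of level at least $k$, and all their visits to level $k$ are successful.
3. The first $n_{k+1}$ tours contain at most $N_k$ sojourns in traps of level $k$, all of them regular and long.
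4. For each trap $v$ of level $k$, at most $h_v$ sweeps of the first $n_{k+1}$ tours end in $U_v$.

We show that each fails with probability $O(2^{-k})$.

For event 1, a visit begins if the first sweep sets each updated coordinate to $\rho_k$ until $W_{\rho_k}$ is entered. The first such update has probability at least $d_k/2$. Each later one has probability at least $1/3$. Indeed, its line has a fixed entry $\rho_k$, so the alternatives are one door point and background of weight at most $d_k$. Thus $n_k$ tours contain no visit with probability at most $\exp(-3^{-s}d_kn_k)\le e^{-k}$. They leave $B_k$ with probability at most $2^{1-k}$.

For event 2, (4.5) bounds the probability of meeting that background by $sn_{k+1}\epsilon_k=2^{-k}$. Applied to the door, it bounds the expected number of visits by $sn_{k+1}$. The choice of $L_k$ then contributes at most another $2^{-k}$.

For event 3, a trap of level $k$ is entered only from a switch of level $k$ or from the background. By (4.5) and Markov's inequality, there are more than $N_k$ sojourns with probability at most $2^{-k}$. The first $N_k$ sojourns are all regular and long, except with probability at most $2^{1-k}$.

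For event 4, apply (4.5) and Markov's inequality to each of the $J_k$ sets $U_v$.

By the Borel–Cantelli lemma, all four events hold for all large $k$, almost surely. Let $k$ be large, and let sweep $n$ belong to one of the tours $n_k+1,\ldots,n_{k+1}$. In case (a), assume also that $\Phi_n\in B_{k-1}$. This covers all sufficiently late returns to any finite set.

Up to time $n$ the chain has stayed in $B_{k+1}$. Every neighbor of a switch or well point of level $j$ has level at least $j$. So, by event 2 and the description of the lines, the chain has entered traps of levels $k$ and $k+1$ only during successful visits. By event 1, at least one such visit is complete.

Let $v$ be the highest trap which has been both entered and left by time $n$. Its level is $k$ or $k+1$. A completed sojourn there was long, so (4.4) gives
$$n\ge k\,(h_v+N_kb_k+N_{k+1}b_{k+1}). \tag{4.6}$$

We claim that $v$, and any higher trap entered by time $n$, has color $q_\sigma$. In case (a), no visit to level $k$ or $k+1$ is in progress. So $v$ is the highest trap entered, and it is decisive for a completed visit. In case (b), a higher trap can only be the one currently occupied, and it must be occupied for the first time. Each of these one or two traps was first entered before any higher trap. Each is therefore decisive for the visit which first entered it. This proves the claim.

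It follows that each of $\Phi_1,\ldots,\Phi_n$ lies either in a trap of color $q_\sigma$ and level $k$ or $k+1$, or in $U_v$. Apply (4.3) to the sojourns in those traps and event 4 to the remaining sweeps. With (4.6), this gives
$$\Big\|\frac1n\sum_{j=1}^n\delta_{\theta(\Phi_j)}-q_\sigma\Big\|_1\le\frac{2h_v+N_kb_k+N_{k+1}b_{k+1}}n+2\eta_k\le\frac2k+2\eta_k.$$
Since $k\to\infty$ as $n\to\infty$, both parts follow. □

### 4.4. Application to Particular Scans

**Corollary 1.** *Let $m\ge3$, and assign a distribution $q_\sigma$ on $\mathbb N^{m-2}$ to each permutation $\sigma$. The following are equivalent.*

*(i) There is a positive improper $g$ on $\mathbb N^m$, summable on lines, for which every bounded $t(\theta)$ has return limit $\int t\,dq_\sigma$ under every permutation $\sigma$.*

*(ii) The assignment $\sigma\mapsto q_\sigma$ is invariant under rotation and reversal.*

**Proof.** Theorem 1 shows that (i) implies (ii). Conversely, a permutation is determined up to rotation and reversal by its $m$ unordered pairs of cyclic neighbors. If $\sigma$ and $\tau$ are not so related, each has such a pair which the other lacks. These two pairs show that they are 2-apart, and Theorem 2(a) applies. □

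In particular, $(1,2,3,4)$ and $(1,3,2,4)$ can have different return limits.

**Corollary 2.** *For each of the following sets $\mathcal S$, the conclusion of Theorem 2(b) holds with arbitrary distributions $q_\sigma$:*

*(i) a certain pair of permutations, for every $m\ge64$;*

*(ii) a certain set of at least $m!/126^m$ permutations, for every $m\ge3$;*

*(iii) a certain pair of scans of length 65, for $m=3$.*

*On the other hand, let $m\le3$, and suppose that two permutations give Harris recurrent chains. If the averages of a bounded function converge almost surely, from every starting point, to a constant under each, then the two constants are equal.*

**Proof.** The last assertion follows from Theorem 1. For the others we exhibit scans which are pairwise 32-apart.

For (i), take $\sigma=(1,2,\ldots,m)$ and
$$\tau=(1,33,3,35,\ldots,31,63,\ 2,34,4,36,\ldots,32,64,\ 65,\ldots,m),$$
with $S=\{1,\ldots,32\}$ and $S'=\{1,3,\ldots,63\}$.

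For (iii), let $\sigma$ consist of 32 repetitions of $(1,2)$ followed by 3. Let $\tau$ consist of 32 repetitions of $(1,3)$ followed by 2. Take $S=\{3\}$ and $S'=\{2\}$.

For (ii), call $\sigma$ *close to* $\tau$ if $\kappa_\sigma(S)\le31$ for every nonempty proper initial segment $S$ of $\tau$. Adding one index changes $\kappa_\sigma$ by at most one. So if $\sigma$ is not close to $\tau$, some such segment has $(\kappa_\sigma,\kappa_\tau)=(32,1)$. Two permutations, neither close to the other, are therefore 32-apart.

Suppose that $\sigma$ is close to $\tau$, and reveal the indices in the order $\tau$. At each stage, the revealed indices form at most 31 blocks around the circle $\sigma$. For the next index, record the gap which contains it and whether it touches the block on each side. There are at most 124 possibilities, and these records determine $\sigma$ up to rotation. Hence at most $m124^{m-1}$ permutations are close to a given one. By relabeling, the same bound holds for the number to which a given one is close. A greedy selection discards at most $2m124^{m-1}\le126^m$ permutations at each step. □

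## 5. Concluding Remarks

The number $m-2$ of coordinates in Theorem 2 cannot be increased. Fixing $m-1$ coordinates in $\mathbb N^m$ gives a set of finite $\pi$-measure, and the frequency of such a set tends to zero in a null recurrent chain. So no $m-1$ coordinates have a proper limiting empirical distribution.

The examples can also be given Lebesgue densities. Take $A_i=(0,\infty)\setminus\mathbb N$ and use $g(\lfloor x_1\rfloor,\ldots,\lfloor x_m\rfloor)$. The conditionals are positive and continuous on $A$. The integer parts follow the chain of Section 4, and each sweep draws new independent uniform fractional parts. The limits become the $q_\sigma$, spread uniformly over unit cubes.

These posteriors are built for the purpose, and we make no claim that familiar hierarchical models behave in this way. They show that recurrence, almost sure convergence and agreement between all starting points do not make a limit a property of the posterior. To interpret the limit, one needs further structure, such as the embedded proper posterior of Gelfand and Sahu (1999).

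For ordinary limits under permutations, the least $m$ at which two recurrent scans can disagree lies between 4 and 64. We have not determined it. The value 64 comes from the inequality $I<Z$ in Lemma 1 and is not claimed to be optimal.

## 6. Appendix

**Proof of Lemma 3.** Write $L=L_k$. From a trap, the next well is necessarily that of the parent, as it is for the walk on $\mathcal T_k$. It remains to find the limiting transition probabilities from a vertex $v$ which is not a leaf.

Consider the Gibbs chain for the uniform distribution on $W_v$, as a chain on pairs $(\mathbf x,l)$ of a point and a scan position. It is irreducible, because $W_v$ is connected and any update may leave the point unchanged. Its stationary distribution is uniform. So a cycle from a fixed reference pair visits each pair once on average.

The actual chain can be coupled with this one until it leaves $W_v$. It can leave only along a line which contains a switch or a door point. Such a line contains exactly one point of positive weight outside $W_v$. If that point has weight $w$, and the line contains $N$ points of $W_v$, then an update along the line exits with probability $w/(w+NL)$.

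As $L\to\infty$, the probability of exiting before reaching the reference pair tends to zero. Fix one of these lines and a position $l$ at which its direction is updated. By dominated convergence, a cycle is interrupted by an exit along that line at position $l$ with probability
$$(1+o(1))\,N\cdot\frac w{NL}=(1+o(1))\,\frac wL.$$
Thus, in the limit, each possible pair of an exit point and a position has probability proportional to the weight of the point.

If $v=\rho_k$, each position provides one exit to the door. These exits have total weight $|\sigma|d_k$.

An exit to the switch of $e$ is possible at position $l$ exactly when $v$ owns $i_l$. With probability at least $L/(L+w_e)$, the next update moves to the well of the end which owns $i_{l+1}$. This is the other end of $e$ for exactly $\kappa_\sigma(S_e)$ of those positions. For the remaining positions the chain returns to $W_v$, and the argument starts again.

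In the limit, therefore, the itinerary crosses $e$ with probability proportional to $w_e\kappa_\sigma(S_e)$. At the root it ends with probability proportional to $|\sigma|d_k$. These are the transition probabilities of the run. There are finitely many starting pairs, and the trap weights enter only through the bound $L/(L+w_e)$, so the convergence is uniform. Since the run is almost surely finite, convergence of its transition probabilities gives convergence of its law in total variation. □
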